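# The Second-Order Term in Prediction Using Expert Advice, and Sharper Randomized Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that one of $n$ experts errs at most $k$ times, and let $D=D(n,k)$ be the mistake bound of the binomial weights algorithm. Filmus, Hanneke, Mehalel and Moran proved that a randomized learner needs at most $D/2+O(\sqrt D)$ mistakes in expectation, and they matched the error term for $n=2$. We determine the order of the error term for every $n\ge2$ and $k\ge0$: the optimal expected mistake bound is
$$\frac D2-1+\Theta\left(\sqrt{\frac{D}{\log n}}\right).$$
Thus the bound $D/2+O(1)$, which Cesa-Bianchi, Freund, Helmbold and Warmuth asked for, is attainable exactly when $k=O(\log n)$. The result holds for any number of labels.

We also sharpen two estimates of Filmus et al. for general classes. If a class has randomized Littlestone dimension $r$, then its optimal mistake bound is at most $k+\sqrt{8kr}+8r$, and the constant $\sqrt8$ is within a factor of two of the best possible. For bounded horizons, we replace an estimate that loses a logarithmic factor by an inequality that is attained at every horizon.

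## 1 Introduction

Optimal mistake bounds are often known exactly and are nevertheless hard to evaluate. Littlestone [Lit88] expressed the deterministic optimum as the depth of a shattered tree. Filmus, Hanneke, Mehalel and Moran [FHMM23] expressed the randomized optimum as half of an average depth, and allowed the best hypothesis to err $k$ times. Both expressions are suprema over trees, so a further argument is needed to turn them into numbers.

The paper [FHMM23] gives three such estimates: for prediction using expert advice, for general Littlestone classes, and for a bounded horizon. The error term of the first was shown to be tight for two experts. The error term of the second has unspecified constants, and that of the third carries a logarithm. We study what these estimates leave undetermined.

> How far is the optimal randomized mistake bound from its leading term?

Our principal result answers this question for all numbers of experts and mistakes. We then improve the other two estimates.

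**Organization.** Section 2 states the results and compares them with earlier work. Section 3 describes the ideas and their origins. Definitions appear in Section 4, proofs in Sections 5–7, and open questions in Section 8.

## 2 Main results

The notation follows [FHMM23] and is recalled in Section 4. All implied constants are absolute.

### 2.1 Prediction Using Expert Advice

Let $\mathsf M^\star(n,k)$ be the optimal expected number of mistakes with $n$ experts, one of which errs at most $k$ times. The deterministic binomial weights algorithm [CFHW96] makes at most
$$D(n,k)=\max\left\{t:\ n\binom t{\le k}\ge 2^t\right\}$$
mistakes. Its authors asked whether randomization can halve this bound, up to an additive constant.

Abernethy, Langford and Warmuth [ALW06] showed that it can when $n$ is sufficiently large as a function of $k$. Brânzei and Peres [BP19] found the leading term for $k=o(\log n)$, with any number of labels. For unrestricted parameters, the following is known.

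**Theorem 2.1** ([FHMM23, Main Result (iv)]). *For $n\ge2$ and $k\ge0$, we have $\mathsf M^\star(n,k)\le D(n,k)/2+O(\sqrt{D(n,k)})$. The error term has the right order when $n=2$.*

We show that the true error term is smaller by a factor of $\sqrt{\log n}$.

> **Theorem 2.2 (Main Result (i): The Second-Order Term).** Let $n\ge2$, $k\ge0$ and $D=D(n,k)$. For every label set with at least two labels,
> $$\mathsf M^\star(n,k)=\frac D2-1+\Theta\left(\sqrt{\frac D{\log n}}\right).$$
> Moreover,
> $$\frac D2-1\le \mathsf M^\star(n,k)\le\frac{D+1}2+\frac k{\log n}.$$
> Both upper bounds are achieved by a rule that takes time polynomial in $n$ and $k$ per round.

Some negative additive constant is needed in the first formula: if $k=0$ and $n$ is a power of two, then $\mathsf M^\star(n,k)\le D/2$ by Lemma 5.2. Since $D=\Theta(k+\log n)$, the theorem tells us exactly when the question of [CFHW96] has a positive answer.

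**Corollary 2.3.** *On any family of pairs $(n,k)$ with $n\ge2$, the difference $\mathsf M^\star(n,k)-D(n,k)/2$ is bounded if and only if $k/\log n$ is bounded. If $k\le\log n$, its absolute value is at most $3/2$.*

The regime $k=\Theta(\log n)$ is singled out in the open questions of [FHMM23]. There, Theorem 2.1 has error $O(\sqrt{\log n})$, whereas Corollary 2.3 has error $O(1)$.

**Additional related work.** The closest algorithmic precedent is the Binning algorithm [ALW06], which is optimal in a relaxed game with divisible experts. For two labels, the rule and the potential in Section 5.1 are, as far as we can tell, a reformulation of Binning, and we claim no novelty for them. Our contributions are the evaluation of the potential for all $(n,k)$, the matching lower bound, and the extension to arbitrary label sets. A separate line of work finds exact regret asymptotics for a small fixed number of experts; see [CD26] for five experts.

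### 2.2 Littlestone Classes

For a binary class $\mathcal H$, the optimal expected mistake bound in the $k$-realizable setting is $\mathtt{RL}_k(\mathcal H)$. Main Result (iii) of [FHMM23] states that
$$\mathtt{RL}_k(\mathcal H)=k+\Theta\left(\sqrt{k\,\mathtt L(\mathcal H)}+\mathtt L(\mathcal H)\right).$$
Its upper bound inherits an unspecified constant from the regret bound of Alon et al. [ABD+21]. Ashkezari and Ben-David [AB26] recently extended that regret bound to arbitrary label sets. The order of growth is therefore known, and our concern is the constant.

> **Theorem 2.4 (Main Result (ii): Explicit Constants).** Let $r=\mathtt{RL}(\mathcal H)$ satisfy $0<r<\infty$. For every $k\ge0$,
> $$\mathtt{RL}_k(\mathcal H)\le k+\sqrt{8kr}+8r .$$
> As $r\to\infty$ and $k/r\to\infty$, uniformly over all classes,
> $$\mathtt{RL}_k(\mathcal H)\ge k+(1-o(1))\sqrt{kr}.$$
> In this limit, some classes attain $k+(1+o(1))\sqrt{kr}$, and others require $k+(1-o(1))\sqrt{2kr}$.

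The lower constant is thus optimal, and the upper constant is within a factor of two of optimal. Since $r\le\mathtt L(\mathcal H)$, the upper bound also holds with the Littlestone dimension in place of $r$. Its proof does not use the theorem of [ABD+21].

### 2.3 Bounded Horizon

Let $\mathsf M^\star(\mathcal H,k,\mathbf T)$ be the optimal expected mistake bound when there are at most $\mathbf T$ rounds, and put $\mu=\min\{\mathbf T/2,\mathtt{RL}_k(\mathcal H)\}$. Main Result (v) of [FHMM23] places it between $\mu-O(\sqrt{\mu\log\mu})$ and $\mu$. We remove the logarithm and identify the worst case. Below, $B_N$ denotes a $\mathrm{Bin}(N,1/2)$ random variable.

> **Theorem 2.5 (Main Result (iii): The Worst-Case Effect of a Horizon).** For every nonempty binary class of finite Littlestone dimension, and all $k,\mathbf T\ge0$,
> $$\mathbb E\min\{B_{\mathbf T},\mathtt{RL}_k(\mathcal H)\}\le \mathsf M^\star(\mathcal H,k,\mathbf T)\le\mathbb E\min\{B_{\mathbf T},\mathtt L_k(\mathcal H)\}.$$
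> In particular, $\mathsf M^\star(\mathcal H,k,\mathbf T)\ge\mu-\frac14\sqrt{\lceil2\mu\rceil}$.

For every integer $d$ there is a class with $\mathtt{RL}=\mathtt L=d$ (see Section 4). For this class and $k=0$, both inequalities are equalities at every horizon. At $\mathbf T=2d$, their common value is $d-(1+o(1))\sqrt{d/(4\pi)}$.

For experts, we obtain a smaller error term.

**Theorem 2.6.** *For binary labels, $n\ge2$, $k\ge0$ and every horizon $\mathbf T$,*
$$\mathsf M^\star(n,k,\mathbf T)=\tfrac12\min\{\mathbf T,D\}\pm O\left(\sqrt{D/\log n}\right).$$

## 3 Technical Overview

### 3.1 The Lifetime of the Last Expert

If the labels are fair coins, every learner loses $1/2$ per round in expectation. The game continues as long as some expert has made at most $k$ mistakes. The proof of Theorem 2.1 controls the length of this game by Azuma's inequality, which works at scale $\sqrt D$. However, the game ends near the $1/n$ upper quantile of a single expert's lifetime. At that quantile, the tail decays on the shorter scale $\sqrt{D/\log n}$.

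For the upper bound, we use the union bound on the expected last lifetime as a potential. This way of bounding an expected maximum goes back to Lai and Robbins [LR76].

For the lower bound we use random experts, as in [CFH+97], and arrange them in opposite pairs. A pair always survives $2k+1$ rounds, and its survival function is convex from then on. Comparing this function with its tangent at $D$ shows that the game lasts at least $D$ rounds on average. The part of the tail beyond the zero of the tangent supplies the second-order term.

### 3.2 Hints at Several Rates

Imagine that in a random $\rho$ fraction of the rounds, we are told the label assigned by the hypothesis that will turn out to be best. A realizable learner trained on these hints predicts that hypothesis with total error at most $r/\rho$. Because the hints are predictable, they have low entropy, and so they reveal little about the upcoming random labels. We combine these two facts over a geometric sequence of rates, using orthogonal projections.

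Subsampling and chaining also underlie [ABD+21]. Controlling a conditional variance by a learning rule is an idea from Haussler's packing argument [Hau95], and chaining with mutual information appears in [AAV18]. Our lower bounds refine the repetition of instances in [BPS09] by letting the labels decide when each repetition stops.

### 3.3 Truncating Monotone Trees

The monotone trees of [FHMM23] lose between $0$ and $1$ unit of value at each step, and $1/2$ on average. For a concave objective, the worst such steps are fair bits. This classical comparison (see [Hoe63]) takes the place of the tail estimates in [FHMM23].

## 4 Background and Basic Definitions

We write $\log$ for the base-2 logarithm and $\ln$ for the natural one. Entropies are measured in nats.

**Online learning.** Fix a nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. In round $t$, the learner sees $x_t\in\mathcal X$ and predicts $p_t\in[0,1]$. It then sees $y_t\in\{0,1\}$ and loses $|p_t-y_t|$. A deterministic learner predicts only $0$ or $1$. A sequence is *$k$-realizable* if some $h\in\mathcal H$ errs on at most $k$ of its examples. The optimal mistake bound is the least worst-case total loss over such sequences.

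**Trees.** A tree is a finite full binary tree whose internal nodes carry instances and whose two outgoing edges at each node carry the labels $0$ and $1$. It is *$k$-shattered* if every branch is $k$-realizable. A *random branch* follows independent fair bits from the root. Let $E_T$ be its expected length, and let $m_T$ be the minimum length of a branch. Taking suprema over $k$-shattered trees, define
$$\mathtt L_k(\mathcal H)=\sup m_T,\qquad \mathtt{RL}_k(\mathcal H)=\tfrac12\sup E_T .$$
We omit $k$ when it is zero.

**Theorem 4.1** ([FHMM23]; the deterministic case with $k=0$ is from [Lit88]). *In the $k$-realizable setting, the optimal deterministic and randomized mistake bounds are $\mathtt L_k(\mathcal H)$ and $\mathtt{RL}_k(\mathcal H)$, and each is attained by a learner. With horizon $\mathbf T$, the optimal randomized bound is $\frac12\sup E_T$ over $k$-shattered trees of depth at most $\mathbf T$.*

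**Two examples.** The cube $\mathcal C_d=\{0,1\}^{[d]}$ has $\mathtt{RL}(\mathcal C_d)=d/2$. Indeed, it shatters a complete tree of depth $d$, and no instance can repeat on a branch of a shattered tree.

Let $\mathcal S_d$ consist of the indicators of subsets of $\mathbb N$ of size at most $d$. Memorizing labels and predicting $0$ on new points costs at most $d$ mistakes. Presenting new points until the $d$-th label $1$ takes $2d$ rounds on average, and finite truncations approach this value. Hence $\mathtt L(\mathcal S_d)=\mathtt{RL}(\mathcal S_d)=d$.

**Experts.** In each round, $n$ experts announce labels from a set $\mathcal Y$. The learner then chooses a distribution $p$ on $\mathcal Y$, and loses $1-p(y)$ if the true label is $y$. We write $\mathsf M^\star(n,k)$ for the optimal worst-case loss when some expert errs at most $k$ times, and $\mathsf M^\star(n,k,\mathbf T)$ when there are also at most $\mathbf T$ rounds.

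## 5 Prediction Using Expert Advice

Fix $n\ge2$ and $k\ge0$. For integers $t\ge0$ and $j$, let $s(t,j)=\Pr[B_t\le j]$, and abbreviate $s(t)=s(t,k)$. Then $D$ is the largest $t$ with $ns(t)\ge1$. Since $s(2k+1)=1/2$, we have $D\ge2k+1$. Define
$$\lambda(t)=1-\frac{s(t+1)}{s(t)},\qquad \sigma=\frac1{\lambda(D)}.$$
Both bounds rest on the following estimate, which we prove in Section 5.3.

**Lemma 5.1.**

(a) *On the integers $t\ge2k+1$, the sequence $s(t)$ is convex, $\lambda(t)$ is non-decreasing, and*
$$1\le\frac1{2\lambda(t)}\le1+\frac k{t-2k+1}.$$

(b) *We have $\sigma=\Theta(\sqrt{D/\log n})$ and $2k+\lfloor\log n\rfloor\le D\le4k+2\ln n$.*

(c) *We have $s(t)=\Omega(s(D))$ for all integers $t\in[D,D+2\sigma]$.*

Part (a) implies in particular that $\sigma\ge2$.

### 5.1 Proof of the Upper Bound

The learner keeps a budget $w_i\in\mathbb Z$ for each expert. Experts with a negative budget have weight zero.

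> **Randomized binomial weights.** Initialize $w_i=k$ for all $i$. In each round:
>
> 1. Let $d$ be the largest integer for which $v=\sum_i s(d,w_i)$ is at least $1$. Let $v_y$ be the part of this sum that comes from experts predicting $y$.
> 2. Give each label $y$ probability $v_y-(v-1)/2$, clipped to $[0,1]$. Assign any remaining probability arbitrarily.
> 3. Receive the true label, and decrease $w_i$ by one for each expert that erred.

We always have $d\le D$, so the rule takes polynomial time.

**Lemma 5.2.** *If some expert errs at most $k$ times, the rule is well defined, and its total loss is at most*
$$\frac12\sum_{t\ge0}\min\{1,ns(t)\}-1 .$$

*Proof.* Some budget is nonnegative at all times. Thus $\sum_i s(0,w_i)\ge1$, and $d$ exists. If at most one label has a positive clipped value, these values sum to at most $1$. If two or more do, they sum to at most $v-2\cdot\frac{v-1}2=1$. So the rule is well defined.

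Define the potential
$$\Phi(w)=\frac12\sum_{t\ge0}\min\Big\{1,\sum_i s(t,w_i)\Big\},$$
and let $F(d,j)=\sum_{t\ge d}s(t,j)$. Summing the identity $2s(t+1,j)=s(t,j)+s(t,j-1)$ over $t\ge d$ gives $2F(d+1,j)=F(d,j)+F(d,j-1)$. Therefore
$$F(d,j)=F(d+1,j)+s(d,j),\qquad F(d,j-1)=F(d+1,j)-s(d,j).\tag{1}$$

Since $s(t,j)$ is non-increasing in $t$, the choice of $d$ gives
$$2\Phi(w)=d+1+\sum_iF(d+1,w_i).$$
Let $w'$ be the budgets after the label $y$ is revealed. In $\Phi(w')$, bound each of the first $d$ minima by $1$, and each later minimum by its second argument. By (1),
$$2\Phi(w')\le d+\sum_iF(d,w_i')=2\Phi(w)-1+v_y-(v-v_y).$$
Also $\Phi(w')\le\Phi(w)$, because budgets never increase. Hence
$$\Phi(w)-\Phi(w')\ge\max\left\{0,\ \frac{v+1}2-v_y\right\}\ge1-p(y).$$

The total loss is therefore at most the total decrease of $\Phi$. At the end some budget is nonnegative, so the final potential is at least $\frac12\sum_{t\ge0}2^{-t}=1$. ∎

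*Proof of the upper bounds in Theorem 2.2.* We have $ns(D+1)<1$. By Lemma 5.1(a), $s(t+1)\le(1-\lambda(D+1))s(t)$ for all $t>D$. Lemma 5.2 now gives
$$\mathsf M^\star(n,k)\le\frac{D-1}2+\frac n2\sum_{t>D}s(t)\le\frac{D-1}2+\frac1{2\lambda(D+1)}.$$
The last term is at most $\sigma/2$. Thus $\mathsf M^\star(n,k)\le D/2-1+\sigma$, which is the first bound by Lemma 5.1(b).

By parts (a) and (b), the last term is also at most $1+k/(D-2k+2)\le1+k/\log n$. This is the second bound. ∎

### 5.2 Proof of the Lower Bound

The adversary uses only two labels, $0$ and $1$. It forms $m=\lfloor n/2\rfloor$ pairs of experts, and a leftover expert copies expert $1$. In each round, the first member of each pair predicts an independent fair bit, and the second member predicts the opposite bit. The true label is another independent fair bit.

Let $q(t)$ be the probability that a given pair contains an expert with at most $k$ mistakes after $t$ rounds. The mistakes of its two members add up to $t$, so
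$$q(t)=1\quad(t\le2k+1),\qquad q(t)=2s(t)\quad(t\ge2k+1).$$
Let $\tau$ be the first time at which every expert has more than $k$ mistakes. The mistake sequences of different pairs are independent. Hence
$$\Pr[\tau>t]=\varphi(q(t)),\qquad\text{where }\varphi(u)=1-(1-u)^m .$$

**Lemma 5.3.** *For every $1\le\mathbf T\le\infty$,*
$$\mathsf M^\star(n,k,\mathbf T)\ge\frac12\sum_{0\le t<\mathbf T}\varphi(q(t))-1.$$

*Proof.* Given the past and the current advice, any learner has expected loss at least $1/2$. Its expected loss in the first $\min\{\tau,\mathbf T\}$ rounds is therefore at least $\frac12\mathbb E\min\{\tau,\mathbf T\}$. Deleting the last of these rounds leaves a $k$-realizable sequence and reduces the loss by at most $1$. ∎

**Lemma 5.4.** *For every real $x\in[0,D+\sigma]$, we have $\sum_{0\le t<x}\varphi(q(t))\ge x-\sigma$.*

*Proof.* The line through $(D,q(D))$ and $(D+1,q(D+1))$ is
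$$\ell(t)=q(D)\left(1-\frac{t-D}\sigma\right).$$
It is nonnegative on $[0,D+\sigma]$. By convexity, $q(t)\ge\ell(t)$ for integers $t\ge2k+1$. Thus $q(t)\ge\min\{1,\ell(t)\}$ for all integers $t\ge0$.

Put $\varphi(u)=1$ for $u>1$. Since $\varphi\circ\ell$ is non-increasing,
$$\sum_{0\le t<x}\varphi(q(t))\ge\int_0^x\varphi(\ell(t))\,dt\ge x-\frac\sigma{q(D)}\int_0^1(1-u)^m\,du=x-\frac{\sigma}{(m+1)q(D)}.$$
Finally, $q(D)\ge2/n$ and $m+1\ge n/2$. ∎

*Proof of the lower bounds in Theorem 2.2.* Apply Lemma 5.3 with $\mathbf T=\infty$. By Lemma 5.4, the terms with $t<D+\sigma$ sum to at least $D$.

The interval $[D+\sigma,D+2\sigma]$ contains at least $\sigma/2$ further integers. For each of them, Lemma 5.1(c) gives $mq(t)=\Omega(mq(D))$. Since $mq(D)\ge2m/n\ge2/3$, we get $\varphi(q(t))\ge1-e^{-mq(t)}=\Omega(1)$. Therefore
$$\mathsf M^\star(n,k)\ge D/2-1+\Omega(\sigma),$$
and Lemma 5.1(b) completes the proof. ∎

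### 5.3 Proof of the Technical Estimate

*Proof of Lemma 5.1.* Throughout, $t\ge2k+1$.

**Part (a).** Pascal's rule gives $s(t)-s(t+1)=2^{-t-1}\binom tk$. Consecutive differences have ratio $\frac{t+1}{2(t+1-k)}\le1$, so $s$ is convex. The same identity gives
$$\frac1{2\lambda(t)}=\sum_{i\ge0}a_i,\qquad a_i=\frac{\binom t{k-i}}{\binom tk}.$$
Here $a_0=1$ and $a_i=0$ for $i>k$. For $i\le k$,
$$a_i=\prod_{j=0}^{i-1}\frac{k-j}{t-k+1+j}=\prod_{j=0}^{i-1}\left(1-\frac{t-2k+1+2j}{t-k+1+j}\right).\tag{2}$$
Each $a_i$ is non-increasing in $t$ and is at most $(k/(t-k+1))^i$. Summing this geometric series proves (a).

**The size of $\lambda$.** Put $g(t)=\frac{t-2k}t+\frac1{\sqrt t}$, so that $g(t)\le2$. We claim that
$$g(t)/8\le\lambda(t)\le4g(t).\tag{3}$$
Let $u_i=(i(t-2k)+i^2)/t$. The denominators in (2) lie in $[t/2,t]$, so
$$1-2u_i\le a_i\le e^{-u_i}.$$
This also holds for $i>k$, where $a_i=0$ and $u_i\ge u_{k+1}\ge1/2$.

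Since $i^2/t\ge i/\sqrt t-1/4$, we have $u_i\ge ig(t)-1/4$. Hence
$$\sum_ia_i\le e^{1/4}\left(1+\frac1{g(t)}\right)\le\frac4{g(t)}.$$
If $i\le1/(4g(t))$, then $i\le\sqrt t$, so $u_i\le ig(t)\le1/4$ and $a_i\ge1/2$. There are at least $1/(4g(t))$ such indices $i\ge0$. Hence $\sum_ia_i\ge1/(8g(t))$, which proves (3).

**Part (b).** Hoeffding's inequality gives $1/n\le s(D)\le e^{-(D-2k)^2/(2D)}$. Thus
$$D-2k\le\sqrt{2D\ln n}\le D/2+\ln n.$$
It follows that $D\le4k+2\ln n$ and $g(D)=O(\sqrt{\log n/D})$.

In the other direction, we use $s(2k+1)=1/2$, $s(D+1)<1/n$ and $\lambda(t)\le1/2$. These give
$$\ln\frac n2<\sum_{t=2k+1}^{D}\ln\frac1{1-\lambda(t)}\le2(D-2k)\lambda(D)\le8Dg(D)^2.$$
Since $Dg(D)^2\ge1$, we obtain $\ln n\le9Dg(D)^2$. So $g(D)=\Theta(\sqrt{\log n/D})$, and (3) gives the estimate for $\sigma$.

Finally, $\lambda(t)\le1/2$ implies $s(2k+j)\ge2^{-j}$ for $j\ge1$. Hence $D\ge2k+\lfloor\log n\rfloor$.

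**Part (c).** Let $D\le t\le D+2\sigma$. Using $\sigma\le8/g(D)$ and $1/D\le g(D)^2$, we get
$$g(t)\le g(D)+2\sigma/D\le17g(D).$$
By (3), $\lambda(t)=O(1/\sigma)$ throughout this interval. Therefore
$$\frac{s(t)}{s(D)}\ge\exp\Big(-2\sum_{j=D}^{t-1}\lambda(j)\Big)=\Omega(1).\qquad∎$$

## 6 Bounded Horizon

Following [FHMM23], call a tree *monotone* if the expected branch length of a subtree never increases when we pass from a node to a child. If this fails at a node, we can replace its subtree by the subtree of the offending child. The replacement increases $E_T$, reduces the number of nodes, and preserves $k$-shattering. So monotone trees suffice in the definition of $\mathtt{RL}_k$.

Let $T^{\le N}$ be the truncation of $T$ at depth $N$. The function $\phi_N(u)=\mathbb E\min\{B_N,u\}$ is continuous and concave on $\mathbb R$.

**Lemma 6.1.** *Every monotone tree satisfies $E_{T^{\le N}}/2\ge\phi_N(E_T/2)$.*

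*Proof.* We use induction on $N$. If $N=0$ or $T$ is a leaf, both sides vanish.

Otherwise, let $u=E_T/2$, and let $u_0,u_1$ be the corresponding values for the two subtrees of the root. Then $u_0+u_1=2u-1$, and monotonicity gives $u_0,u_1\le u$. So these two points lie in $[u-1,u]$, symmetrically about its midpoint. By induction and concavity,
$$\frac{E_{T^{\le N}}}2\ge\frac{1+\phi_{N-1}(u_0)+\phi_{N-1}(u_1)}2\ge\frac{1+\phi_{N-1}(u-1)+\phi_{N-1}(u)}2=\phi_N(u).\qquad∎$$

*Proof of Theorem 2.5.* For the lower bound, apply Lemma 6.1 to monotone $k$-shattered trees with $E_T/2\to\mathtt{RL}_k(\mathcal H)$, and use Theorem 4.1.

For the upper bound, run an optimal deterministic learner on a random branch of a $k$-shattered tree of depth at most $\mathbf T$. Given the past, each of its mistake indicators is a fair bit. Pad these indicators with independent fair bits to length $\mathbf T$, so that their sum is distributed as $B_{\mathbf T}$. The number of mistakes has mean $E_T/2$ and never exceeds $\min\{B_{\mathbf T},\mathtt L_k(\mathcal H)\}$.

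For the last assertion, let $N=\lceil2\mu\rceil\le\mathbf T$. The lower bound is at least
$$\phi_N(\mu)\ge\mu-\mathbb E(N/2-B_N)^+=\mu-\tfrac12\mathbb E|B_N-N/2|\ge\mu-\sqrt N/4.\qquad∎$$

*Proof of Theorem 2.6.* Always predicting $1/2$ gives the upper bound $\mathbf T/2$, and Theorem 2.2 gives the upper bound $D/2+O(\sigma)$. Lemmas 5.3 and 5.4, with $x=\min\{\mathbf T,D\}$, give the lower bound $x/2-\sigma/2-1$. ∎

## 7 Explicit Bounds for Littlestone Classes

Let $\tau$ be the length of a random branch of a tree $T$, and let $K$ be the least number of mistakes that a hypothesis in $\mathcal H$ makes on it. Define the *regret of the tree* by
$$R_T=\mathbb E[\tau/2-K].$$

**Observation 7.1.** *We have $\mathtt{RL}_k(\mathcal H)=k+\sup R_T$, where the supremum is over $k$-shattered trees.*

*Proof.* Such a tree has $E_T/2=R_T+\mathbb EK\le R_T+k$. Conversely, extend each leaf by presenting a fixed instance until a best hypothesis for that leaf has erred $k-K$ more times. This adds $2(k-K)$ rounds on average. Finite truncations of the extended tree are $k$-shattered, and half their expected depth tends to $R_T+k$. ∎

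### 7.1 Proof of the Upper Bound

**Proposition 7.2.** *If $0<r=\mathtt{RL}(\mathcal H)<\infty$, then every tree satisfies $R_T\le2\sqrt{rE_T}$.*

Fix a tree of depth $N$, and write $E=E_T$. Independent fair bits $y=(y_1,\dots,y_N)$ determine a random branch with instances $x_1,\dots,x_\tau$. Fix a best hypothesis for every leaf. Let $h$ be the one at the leaf reached, and put $z_t=h(x_t)$. Note that $x_t$ and the event $\{t\le\tau\}$ depend only on $y_{<t}$, whereas $z_t$ may depend on all of $y$.

Give random sequences the inner product $\langle a,b\rangle=\mathbb E\sum_{t=1}^Na_tb_t$, and set
$$\varepsilon_t=(2y_t-1)\mathbf 1[t\le\tau],\qquad\zeta_t=(z_t-\tfrac12)\mathbf 1[t\le\tau].$$
Then $R_T=\langle\varepsilon,\zeta\rangle$ and $\|\zeta\|^2=E/4$.

Let $U=(U_1,\dots,U_N)$ consist of independent uniform variables on $[0,1]$, independent of $y$. For a rate $\rho\in(0,1]$, the *hint* $o_t$ is $z_t$ if $t\le\tau$ and $U_t\le\rho$, and is a blank symbol otherwise. Let $\mathcal G_t^\rho$ be the $\sigma$-field generated by $(y_i,U_i,o_i)_{i<t}$, and define
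$$(P_\rho a)_t=\mathbb E[a_t\mid\mathcal G_t^\rho].$$
The fields $\mathcal G_t^\rho$ grow with $\rho$. Hence the $P_\rho$ are orthogonal projections with increasing ranges.

**Lemma 7.3.** *If $r/E\le\rho\le1$, then:*

(a) $\|\zeta-P_\rho\zeta\|^2\le r/\rho$;

(b) $\|P_\rho\varepsilon\|^2\le2r\,(1+\ln(\rho E/r))$;

(c) $\langle\varepsilon,\zeta-P_\rho\zeta\rangle\le2\|\zeta-P_\rho\zeta\|^2$.

*Proof.* Write $\mathcal G_t=\mathcal G_t^\rho$. On the event $\{t\le\tau\}$, put $q_t=\mathbb E[z_t\mid\mathcal G_t]$ and $\pi_t=\min\{q_t,1-q_t\}$.

Let $p_t$ be the prediction on $x_t$ of an optimal realizable learner that has been fed the earlier hinted examples $(x_i,z_i)$. This prediction is $\mathcal G_t$-measurable. The hinted examples are consistent with $h$, so in every outcome
$$\sum_{t\le\tau}\mathbf 1[U_t\le\rho]\,|p_t-z_t|\le r.$$
The variable $\mathbf 1[t\le\tau]|p_t-z_t|$ depends only on $y$ and $U_{<t}$, so it is independent of $U_t$. Also, $\mathbb E[|p_t-z_t|\mid\mathcal G_t]\ge\pi_t$ when $t\le\tau$. Taking expectations gives
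$$\mathbb E\sum_{t\le\tau}\pi_t\le r/\rho.\tag{4}$$

Part (a) follows from (4), since $\|\zeta-P_\rho\zeta\|^2=\mathbb E\sum_{t\le\tau}q_t(1-q_t)$. Part (c) follows from $|\varepsilon_t|\le1$ and $\mathbb E[|z_t-q_t|\mid\mathcal G_t]=2q_t(1-q_t)$.

For (b), apply the chain rule for entropy in the order $o_1,y_1,o_2,y_2,\dots$, and then drop some of the conditioning:
$$N\ln2=H(y\mid U)\le H(y,o\mid U)\le\sum_{t=1}^N\big(H(o_t\mid\mathcal G_t,U_t)+H(y_t\mid\mathcal G_t)\big).$$
By Pinsker's inequality, $\ln2-H(y_t\mid\mathcal G_t)\ge\frac12\mathbb E[(P_\rho\varepsilon)_t^2]$. Writing $H_2$ for the binary entropy function, we get
$$\tfrac12\|P_\rho\varepsilon\|^2\le\sum_tH(o_t\mid\mathcal G_t,U_t)=\rho\,\mathbb E\sum_{t\le\tau}H_2(\pi_t).$$
For every $\beta>0$ we have $H_2(\pi)\le\pi\ln(e/\pi)\le\pi\ln(1/\beta)+\beta$. Take $\beta=r/(\rho E)\le1$ and apply (4). ∎

*Proof of Proposition 7.2.* If $E\le16r$, then $R_T\le E/2\le2\sqrt{rE}$. So assume that $E>16r$.

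Put $\eta_j=2^j\sqrt{r/E}$, and let $J$ be the least index with $\eta_J\ge1$. Then $J\ge3$ and $\eta_J<2$. For $3\le j\le J$, let $Q_j=P_{\min\{1,\eta_j^2\}}$, and let $Q_2=0$. Write
$$V_j=\|\zeta-Q_j\zeta\|^2,\qquad W_j=\|Q_j\varepsilon\|^2.$$
We have $V_2=E/4$ and $W_2=0$. Lemma 7.3 gives
$$V_j\le r/\eta_j^2\quad(3\le j<J),\qquad V_J\le r,\qquad W_j\le2r(1+j\ln4)\quad(3\le j\le J).$$

Decompose $\langle\varepsilon,\zeta\rangle$ along the orthogonal projections $Q_j-Q_{j-1}$ and $I-Q_J$. By Pythagoras, the $j$-th components of $\zeta$ and $\varepsilon$ have squared norms $V_{j-1}-V_j$ and $W_j-W_{j-1}$. We bound their inner product using $\langle a,b\rangle\le\frac{\eta_j}2\|a\|^2+\frac1{2\eta_j}\|b\|^2$, and we use Lemma 7.3(c) for the last component. This gives
$$R_T\le\left[\sum_{j=3}^J\frac{\eta_j}2(V_{j-1}-V_j)+2V_J\right]+\left[\sum_{j=3}^J\frac{W_j-W_{j-1}}{2\eta_j}\right].$$

After summation by parts, the first bracket becomes
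$$\frac{\eta_3E}8+\sum_{j=3}^{J-1}\frac{\eta_j}2V_j+\Big(2-\frac{\eta_J}2\Big)V_J\le\frac{\eta_3E}8+\frac r{\eta_3}-\frac r{\eta_J}+\Big(2-\frac{\eta_J}2\Big)r .$$
In the second bracket, each $W_j$ with $j\ge3$ has a positive total coefficient. Substituting the upper bounds, we find that it is at most
$$\frac{r(1+3\ln4)}{\eta_3}+\sum_{j=4}^J\frac{r\ln4}{\eta_j}=\frac{r(1+4\ln4)}{\eta_3}-\frac{r\ln4}{\eta_J}.$$
Adding the two estimates and using $\eta_3=8\sqrt{r/E}$, we obtain
$$R_T\le\Big(\frac54+\ln2\Big)\sqrt{rE}+r\Big(2-\frac{\eta_J}2-\frac{1+\ln4}{\eta_J}\Big).$$
The last term is negative, because $1+\ln4>2$ and $\eta_J/2+2/\eta_J\ge2$. Finally, $5/4+\ln2<2$. ∎

*Proof of the upper bound in Theorem 2.4.* A $k$-shattered tree satisfies $E_T/2-k\le R_T\le2\sqrt{rE_T}$. Solving this quadratic inequality gives $\sqrt{E_T}\le2\sqrt r+\sqrt{4r+2k}$. Hence
$$E_T/2\le k+4r+\sqrt{16r^2+8kr}\le k+\sqrt{8kr}+8r.\qquad∎$$

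### 7.2 Proof of the Lower Bounds

Both constructions consist of stages of random length and are cut off after $2k$ rounds. We first show that the cutoff affects few stages.

**Lemma 7.4.** *Let $X_1,\dots,X_N$ be i.i.d. positive integer-valued variables with mean $\nu\le2k/N$. Suppose that $\mathbb E(X_1-t)^+\le\nu\Pr[X_1>t]$ for every integer $t\ge0$. Then the expected number of indices $i\le N$ with $X_1+\dots+X_i>2k$ is $O(\sqrt N)$.*

*Proof.* We have $\mathbb EX_1^2\le2\sum_{t\ge0}\mathbb E(X_1-t)^+\le2\nu^2$, so the variance is at most $\nu^2$. For $i<N$, Chebyshev's inequality bounds the probability in question by $N/(N-i)^2$. The expectation is therefore at most $1+\sum_{j\ge1}\min\{1,N/j^2\}=O(\sqrt N)$. ∎

*Proof of the remaining assertions of Theorem 2.4.* The *score* of a repeatedly presented instance is its number of labels $1$ minus its number of labels $0$.

**Every class.** Let $N=\lceil2r\rceil$ and $a=\lfloor\sqrt{2k/N}\rfloor$. By Theorems 2.5 and 4.1, there is a shattered tree $T_0$ of depth at most $N$ with $E_{T_0}\ge2r-O(\sqrt N)$.

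Walk down $T_0$ in stages. In each stage, present the instance at the current node until its score is $\pm a$, and then follow the edge of the majority label. Stop at a leaf or after $2k$ rounds. This defines a finite tree $T$. Without the cutoff, the stages would follow a random branch of $T_0$.

From score $u$, a stage lasts $a^2-u^2$ more rounds on average. So Lemma 7.4 applies with $\nu=a^2$, after we pad the process with dummy stages to reach $N$. The expected number of completed stages is therefore at least $2r-O(\sqrt N)$.

Since $T_0$ is shattered, some hypothesis agrees with a majority label in every stage, including an unfinished one. It errs at most $\tau/2\le k$ times, so $T$ is $k$-shattered. In a completed stage of length $X$, it errs $(X-a)/2$ times. Hence
$$R_T\ge\frac a2\big(2r-O(\sqrt N)\big)=(1-o(1))\sqrt{kr},$$
and Observation 7.1 gives the lower bound.

**The cube.** Consider $\mathcal C_d$, for which $r=d/2$. Let $S_i$ be the final score of instance $i$ on a random branch of any tree. Then $\tau/2-K=\frac12\sum_i|S_i|$. By orthogonality of martingale increments, $\sum_i\mathbb ES_i^2=E_T$. So Cauchy–Schwarz gives $R_T\le\frac12\sqrt{dE_T}$.

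By the upper bound already proved, $k$-shattered trees have $E_T\le(2+o(1))k$. Therefore $\mathtt{RL}_k(\mathcal C_d)\le k+(1+o(1))\sqrt{kr}$.

**Small sets.** Consider $\mathcal S_d$, for which $r=d$. Let $a$ be the largest integer with $da(a+1)\le2k$. A stage presents a new point repeatedly, replaces it by another new point whenever its score reaches $-1$, and ends when a score reaches $a$. Run $d$ stages, with a cutoff after $2k$ rounds.

From score $u$, the expected remaining length of a stage is $a(a+1)-u(u+1)$. Indeed, this function vanishes at $a$, takes equal values at $-1$ and $0$, and has second difference $-2$. By Lemma 7.4, the expected number of completed stages is $d-O(\sqrt d)$.

At most $d$ points end with a positive score, so their indicator belongs to $\mathcal S_d$. It errs at most $\tau/2\le k$ times. Compared with the zero function, it saves $a$ mistakes for each completed stage. The zero function errs $E_T/2$ times on average, and so
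$$R_T\ge a\big(d-O(\sqrt d)\big)=(1-o(1))\sqrt{2kr}.$$
Observation 7.1 completes the proof. ∎

## 8 Open Questions

**Additive accuracy for all parameters.** Theorem 2.2 gives $\mathsf M^\star(n,k)$ up to an additive constant only when $k=O(\log n)$. Elsewhere it gives the order of the second term, but not its coefficient. Is there a rule that runs in polynomial time and is optimal up to an absolute additive constant for all $n$ and $k$?

**The hardest Littlestone classes.** Let $c$ be the least constant for which $\mathtt{RL}_k(\mathcal H)\le k+(c+o(1))\sqrt{kr}$ holds uniformly as $r\to\infty$ and $k/r\to\infty$. Theorem 2.4 shows that $\sqrt2\le c\le\sqrt8$. What is $c$, and which classes approach it?
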